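\documentclass[10pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of Condorcet's Jury Theorem for Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain's version of Condorcet's Jury Theorem describes the asymptotic vote of a mean partition when hard sample partitions and the ground-truth lie in a common asymmetry ball. Its proof combines fundamental domains and multiple alignments with theorems on the form, uniqueness, and consistency of mean partitions. This article replaces all of them by one elementary inequality: a labeling that fits one sample partition is the best labeling for the entire sample and for the ground-truth. The argument proves the theorem under weaker assumptions. It also shows that exact recovery of the ground-truth by a soft mean occurs only in a degenerate case, whereas a hard mean recovers the ground-truth whenever the ensemble is competent on average.
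\end{abstract}

\section{Introduction}

Consensus clustering merges several clusterings of a data set into one, in the hope that their individual errors cancel. For decisions between two alternatives, this hope is justified by Condorcet's Jury Theorem \cite{Condorcet1785}: the majority of a large jury is almost certainly right if its members vote independently and each is right with the same probability $p > 0.5$.

\subsubsection*{\textmd{Juries of Partitions.}}
Clusters have no names. Before partitions can vote on a data point, their clusters must be matched, and the best matching may depend on the whole sample. Jain \cite{Jain2016c} obtained a jury theorem for the mean partition by confining the sample and the ground-truth to a small ball. The difficulty of that theorem is geometric. One has to show that no relabeling of the sample leads to a competing mean. After that, it only remains to count votes.

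\subsubsection*{\textmd{Contribution.}}
We resolve the geometric difficulty by exploiting that hard partitions are vertices of a cube. At such a vertex, the triangle inequality holds for \emph{squared} distances. The resulting margin is so large that a matrix close to a single sample partition is in optimal position with all of them, and with the ground-truth. Every candidate for the mean is close to some sample partition. Hence the mean partition is an ordinary average.

The proof is self-contained up to the law of large numbers and the central limit theorem for coin tosses. It yields both assertions of \cite[Theorem 2]{Jain2016c}. It admits the closed ball in place of its interior, and the first assertion no longer needs the assumption of constant competence. We show that this assumption cannot be dropped from the second assertion, unless the mean is required to be hard.

\subsubsection*{\textmd{Structure of the Paper.}}
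Section \ref{sec:related} compares the argument with earlier ones, and Section \ref{sec:spaces} fixes the notation. The theorem is stated in Section \ref{sec:CJT}. Section \ref{sec:competence} examines the competence assumption, and Section \ref{sec:conclusion} sums up. The appendix contains the proofs.

\section{Background and Related Work}\label{sec:related}

\subsection{The Mean Partition Approach}

A mean partition is a mean in the sense of Fr\'echet \cite{Frechet1948}. Topchy et al.~\cite{Topchy2004} gave early results on the convergence of plurality votes and mean partitions to a true clustering. The theorem considered here, and all notions needed to state it, are due to Jain \cite{Jain2016c}. His proof invokes Dirichlet fundamental domains, uniqueness of the mean \cite{Jain2016a}, its consistency \cite{Jain2015}, the equivalence of means and optimal multiple alignments \cite{Jain2016b}, and the Mean Partition Theorem \cite{Dimitriadou2002,Jain2016b}. The last of these says that a mean is an average of suitably labeled sample partitions.

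\subsection{Context of the Proof}

The shortest earlier treatment of the geometric step that we know is by Mixon, Needham, and Willey \cite{Mixon2026}, who study finite orthogonal group actions. It has three ingredients. Points of the open ball are pairwise in optimal position (proof of their Proposition 2.7). Every mean is an average of representations (Theorem 2.1). Writing the variance as a sum over pairs then shows that the given labelings are best among all $n$-tuples of labelings (Theorem 3.9). This identifies the average as \emph{a} mean. To reach the jury theorem along this route, one still has to exclude other means by analyzing the case of equality, to align the mean with the ground-truth, and to account for the boundary of the ball.

The present proof does not optimize over tuples of labelings. It needs no theorem on the form of a mean, no sum over pairs, and no boundary case. The single estimate of Lemma \ref{lemma:labeling} gives the existence, uniqueness, and form of the mean, and it determines every vote. In exchange, the proof is specific to hard sample partitions, which is the setting of the jury theorem. It does not replace the general results of \cite{Jain2016a,Mixon2026}.

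Two familiar ideas enter the proof. Locating a minimizer near the data by comparing it with the center of the ball is a standard step in the study of centers of mass; see \cite{Afsari2011} for that subject. The triangle inequality for the Hamming distance is commonly used to match the labels of nearby hard clusterings; see e.g.~\cite[Lemmas 8 and 9]{Zhou2018}. Inequality \eqref{eq:cube} below is the form it takes when the two end points may be soft.

\section{Fr\'echet Functions on Partition Spaces}\label{sec:spaces}

This section recalls the setting of \cite{Jain2016c}. The data set $\set{Z} = \{z_1, \ldots, z_m\}$ is to be divided into at most $\ell$ clusters. We take $\ell \geq 2$, since otherwise there is only one partition.

\subsection{Partitions and their Representations}

Let $\set{X}$ be the convex set of matrices in $[0,1]^{\ell \times m}$ with all column sums equal to one. The column $\vec{x}(z)$ of $\vec{X} \in \set{X}$ lists the cluster memberships of data point $z$. The group $\Pi$ of $(\ell \times \ell)$-permutation matrices relabels the clusters. A \emph{partition} is an orbit $X = \{\vec{PX} : \vec{P} \in \Pi\}$, and the matrices in the orbit are its \emph{representations}. A bold letter always represents the partition denoted by the same plain letter. Matrices with entries in $\{0,1\}$ and their partitions are called \emph{hard}. We write $\set{P}$ for the set of partitions and $\set{P}^+$ for the finite subset of hard ones.

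\subsection{Intrinsic Metric}

Let $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ be the Euclidean (Frobenius) inner product and norm. The distance between partitions is
\[
\delta(X, Y) = \min_{\vec{P} \in \Pi} \norm{\vec{PX} - \vec{Y}}.
\]
Relabeling preserves the norm, so this value does not depend on the chosen representations. We say that $\vec{X}$ and $\vec{Y}$ are in \emph{optimal position} if $\norm{\vec{X} - \vec{Y}} = \delta(X, Y)$.

\subsection{Fr\'echet Functions}

A \emph{mean partition} of a sample $X_1, \ldots, X_n$ is a minimizer over $\set{P}$ of the Fr\'echet function
\[
F_n(Y) = \frac{1}{n} \sum_{i=1}^n \delta(X_i, Y)^2.
\]

\section{Condorcet's Jury Theorem}\label{sec:CJT}

This section defines votes and states the theorem.

\subsection{The General Setting}

We fix a ground-truth partition $X_* \in \set{P}^+$ and one of its representations $\vec{X}_*$. The cluster ensemble is a probability distribution $Q$ on $\set{P}^+$ with support $\set{S}_Q = \{X : Q(X) > 0\}$.

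\subsection{Votes}

The \emph{agreement} of a matrix $\vec{X} \in \set{X}$ with the ground-truth on data point $z$ is
\[
k_{\vec{X}}(z) = \inner{\vec{x}(z), \vec{x}_*(z)}.
\]
It is linear in $\vec{X}$. For hard $\vec{X}$, it equals one if $\vec{x}(z) = \vec{x}_*(z)$ and zero otherwise.

To obtain the \emph{vote} $V_X(z)$ of a partition $X$, choose at random a representation $\vec{X}$ in optimal position with $\vec{X}_*$. The vote is $1$ (correct) if $k_{\vec{X}}(z) > 0.5$, and $0$ otherwise. We write
\[
p_X(z) = \Prob\big(V_X(z) = 1\big)
\qquad \text{and} \qquad
p_z = \sum_{X \in \set{S}_Q} Q(X)\, p_X(z)
\]
for the competence of a fixed partition $X$ and for the average competence of the ensemble.

\subsection{Majority Vote}

The \emph{majority vote} $V_n(z)$ of a sample $X_1, \ldots, X_n$ is the vote of a randomly chosen mean partition of the sample. The rules governing these random choices are immaterial, because the proof shows that each choice has only one option.

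\subsection{Condorcet's Jury Theorem}

The \emph{degree of asymmetry} and the \emph{asymmetry ball} of a partition $Z \in \set{P}$, hard or not, are
\[
\alpha_Z = \min_{\vec{P} \in \Pi \setminus \{\vec{I}\}} \norm{\vec{Z} - \vec{PZ}}
\qquad \text{and} \qquad
\set{A}_Z = \{X \in \set{P} : \delta(X, Z) \leq \alpha_Z/4\}.
\]

\begin{theorem}[Condorcet's Jury Theorem]\label{theorem:CJT}
Consider the following assumptions:
\begin{enumerate}
\item[(A1)] Some $Z \in \set{P}$ with $\alpha_Z > 0$ satisfies $X_* \in \set{A}_Z$ and $\set{S}_Q \subseteq \set{A}_Z$.
\item[(A2)] The hard partitions $X_1, X_2, \ldots$ are independent with distribution $Q$.
\item[(A3)] We have $p_X(z) = p_z$ for all $X \in \set{S}_Q$ and all $z \in \set{Z}$.
\end{enumerate}
Under (A1) and (A2), every $z \in \set{Z}$ satisfies
\begin{equation}\label{eq:CJT1}
\lim_{n \to \infty} \Prob\big(V_n(z) = 1\big) =
\begin{cases}
1 & \text{if } p_z > 0.5,\\
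0 & \text{if } p_z < 0.5,\\
0.5 & \text{if } p_z = 0.5.
\end{cases}
\end{equation}
If in addition (A3) holds and $p_z > 0.5$ for all $z \in \set{Z}$, then any mean partitions $M_n$ of $X_1, \ldots, X_n$ satisfy
\begin{equation}\label{eq:CJT2}
\lim_{n \to \infty} \Prob\big(\delta(M_n, X_*) = 0\big) = 1.
\end{equation}
\end{theorem}

This statement contains \cite[Theorem 2]{Jain2016c}. There, (A3) is assumed for both assertions, and $X_*$ and $\set{S}_Q$ must lie in the interior of $\set{A}_Z$. That interior is empty when $\alpha_Z = 0$, so the original assumption implies (A1).

\section{The Role of Competence}\label{sec:competence}

This section clarifies the scope of Eq.~\eqref{eq:CJT2}. It is not needed for the proof of Theorem \ref{theorem:CJT}.

\subsection{Constant and Average Competence}

Assumption (A3) is stronger than it looks. Under (A1), the vote of a fixed partition $X \in \set{S}_Q$ turns out to be deterministic, so (A3) forces $p_z \in \{0,1\}$. One might therefore prefer to read $p_z$ in \cite{Jain2016c} as the average competence and to omit (A3). Theorem \ref{theorem:CJT} proves Eq.~\eqref{eq:CJT1} under this reading as well. Equation \eqref{eq:CJT2}, however, then becomes false.

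\begin{proposition}\label{prop:soft}
Under (A1) and (A2), we have $\Prob\big(\delta(M_n, X_*) = 0\big) = Q(X_*)^n$. Thus Eq.~\eqref{eq:CJT2} holds if and only if $Q(X_*) = 1$.
\end{proposition}

For an example, take $\ell = 2$, $m = 17$, and $Z = X_*$. Then $\alpha_Z^2 = 34$. Let $Q$ move one uniformly chosen data point of $X_*$ to the other cluster. Every sample partition has squared distance $2 < 34/16$ from $Z$ and thus lies in the interior of $\set{A}_Z$. Although $p_z = 16/17$ for all $z$, the mean partition never equals $X_*$.

\subsection{Hard Mean Partitions}

The obstacle is that a soft mean records every dissenting vote. It disappears for a \emph{hard mean partition}, by which we mean a minimizer of $F_n$ over $\set{P}^+$.

\begin{proposition}\label{prop:hard}
Assume (A1), (A2), and $p_z > 0.5$ for all $z \in \set{Z}$. Then, almost surely, $X_*$ is the only hard mean partition for all sufficiently large $n$. In particular, Eq.~\eqref{eq:CJT2} holds for hard mean partitions without (A3).
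\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For hard partitions in an asymmetry ball, closeness to one sample partition fixes the labels of all others. This observation reduces the jury theorem for consensus clustering to averaging matrices and counting coin tosses. The same reasoning shows that an ensemble which is competent on average recovers the ground-truth through its hard mean, but in general not through its soft mean.

\appendix

\section{Proof of Theorem \ref{theorem:CJT}}

Let $Z$ be as in (A1) and put $r = \alpha_Z/4 > 0$. Choose a representation $\vec{Z}$ in optimal position with $\vec{X}_*$, and let
\[
\set{B} = \{\vec{X} \in \set{X} : \vec{X} \text{ is hard and } \norm{\vec{X} - \vec{Z}} \leq r\}.
\]
By (A1), the set $\set{B}$ contains $\vec{X}_*$ and a representation of each $X \in \set{S}_Q$. We fix one such representation for each $X \in \set{S}_Q$. The sample then becomes an i.i.d.~sequence $\vec{X}_1, \vec{X}_2, \ldots$ in $\set{B}$.

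\subsection{The Labeling Lemma}

Call a matrix $\vec{Y} \in \set{X}$ \emph{anchored} if $\norm{\vec{Y} - \vec{A}} \leq r$ for at least one $\vec{A} \in \set{B}$. In particular, every member of $\set{B}$ is anchored.

\begin{lemma}\label{lemma:labeling}
Let $\vec{Y}$ be anchored and $\vec{X} \in \set{B}$. Then $\vec{Y}$ is the unique representation of $Y$ in optimal position with $\vec{X}$.
\end{lemma}

\begin{proof}
If $u, v \in [0,1]$ and $h \in \{0,1\}$, then $(u-h)(v-h) \geq 0$ and therefore $(u-v)^2 \leq (u-h)^2 + (h-v)^2$. Summing over all entries gives
\begin{equation}\label{eq:cube}
\norm{\vec{U} - \vec{V}}^2 \leq \norm{\vec{U} - \vec{H}}^2 + \norm{\vec{H} - \vec{V}}^2
\qquad \text{for } \vec{U}, \vec{V}, \vec{H} \in \set{X} \text{ with } \vec{H} \text{ hard}.
\end{equation}
Take $\vec{A} \in \set{B}$ with $\norm{\vec{Y} - \vec{A}} \leq r$, and let $\vec{P} \in \Pi \setminus \{\vec{I}\}$. We apply \eqref{eq:cube} at the hard matrices $\vec{A}$, $\vec{PA}$, and $\vec{X}$:
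\begin{align*}
\norm{\vec{Y} - \vec{X}}^2
&\leq \norm{\vec{Y} - \vec{A}}^2 + \norm{\vec{A} - \vec{X}}^2 \leq r^2 + (2r)^2 = 5r^2,\\
16r^2 \leq \norm{\vec{PZ} - \vec{Z}}^2
&\leq \norm{\vec{PZ} - \vec{PA}}^2 + \norm{\vec{PA} - \vec{X}}^2 + \norm{\vec{X} - \vec{Z}}^2 .
\end{align*}
The second line gives $\norm{\vec{PA} - \vec{X}}^2 \geq 14r^2$. Hence
\[
\norm{\vec{PY} - \vec{X}} \geq \norm{\vec{PA} - \vec{X}} - r \geq \big(\sqrt{14} - 1\big)r > \sqrt{5}\,r \geq \norm{\vec{Y} - \vec{X}}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theorem:CJT}}

Part 1 identifies the mean partition. Parts 2 and 3 deduce Eq.~\eqref{eq:CJT1} and Eq.~\eqref{eq:CJT2}, respectively.

\paragraph*{\textbf{1}}
Let $\vec{M} = \frac{1}{n} \sum_{i=1}^n \vec{X}_i \in \set{X}$. Expanding the squares gives the usual identity
\begin{equation}\label{eq:variance}
G(\vec{Y}) := \frac{1}{n} \sum_{i=1}^n \norm{\vec{X}_i - \vec{Y}}^2 = G(\vec{M}) + \norm{\vec{Y} - \vec{M}}^2 .
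\end{equation}
In particular, $F_n(M) \leq G(\vec{M}) \leq G(\vec{Z}) \leq r^2$. Now let $Y$ be any partition with $F_n(Y) \leq F_n(M)$. Then $\delta(X_i, Y) \leq r$ for some $i$, so $Y$ has an anchored representation $\vec{Y}$. By Lemma \ref{lemma:labeling}, this representation is in optimal position with all of $\vec{X}_1, \ldots, \vec{X}_n$. Therefore
\[
G(\vec{Y}) = F_n(Y) \leq F_n(M) \leq G(\vec{M}),
\]
and Eq.~\eqref{eq:variance} forces $\vec{Y} = \vec{M}$. Thus $M$ is the unique mean partition. The case $Y = M$ shows that $\vec{M}$ is anchored.

\paragraph*{\textbf{2}}
By Lemma \ref{lemma:labeling} with $\vec{X} = \vec{X}_*$, a partition that has an anchored representation always votes through that representation. This applies to $M$ and to every member of $\set{S}_Q$. Hence the votes $V_{X_i}(z) = k_{\vec{X}_i}(z)$ are independent Bernoulli variables with mean $p_z$, and
\[
V_n(z) = 1 \quad \Longleftrightarrow \quad k_{\vec{M}}(z) = \frac{1}{n} \sum_{i=1}^n k_{\vec{X}_i}(z) > 0.5 .
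\]
For $p_z \neq 0.5$, Eq.~\eqref{eq:CJT1} follows from the law of large numbers. For $p_z = 0.5$, the variable $2\sqrt{n}\,\big(k_{\vec{M}}(z) - 0.5\big)$ is asymptotically standard normal by the central limit theorem, so the probability that it is positive tends to $0.5$.

\paragraph*{\textbf{3}}
Let $X \in \set{S}_Q$ have the representation $\vec{X} \in \set{B}$. By Part 2, we have $p_X(z) = k_{\vec{X}}(z) \in \{0,1\}$. If $p_X(z) = p_z > 0.5$ for all $z$, then $k_{\vec{X}}(z) = 1$ for all $z$, that is $\vec{X} = \vec{X}_*$. Consequently $\vec{M} = \vec{X}_*$ for every $n$, which proves Eq.~\eqref{eq:CJT2}. \qed

\section{Proofs of Propositions \ref{prop:soft} and \ref{prop:hard}}

We keep the notation of the preceding proof.

\subsection{Proof of Proposition \ref{prop:soft}}

Part 1 and Lemma \ref{lemma:labeling} give $\delta(M_n, X_*) = \norm{\vec{M} - \vec{X}_*}$. An average of numbers in $[0,1]$ equals $h \in \{0,1\}$ if and only if all of them equal $h$. So the distance vanishes if and only if $\vec{X}_i = \vec{X}_*$ for all $i \leq n$. By Lemma \ref{lemma:labeling}, this is equivalent to $X_i = X_*$ for all $i \leq n$, an event of probability $Q(X_*)^n$. \qed

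\subsection{Proof of Proposition \ref{prop:hard}}

\paragraph*{\textbf{1}}
Let $H$ be a hard mean partition. Then $F_n(H) \leq F_n(X_*) \leq G(\vec{X}_*) \leq 4r^2$. So there are a representation $\vec{H}$ and a matrix $\vec{A} \in \{\vec{X}_1, \ldots, \vec{X}_n\}$ with $\norm{\vec{H} - \vec{A}}^2 \leq 4r^2$. Let $\vec{X} \in \set{B}$ and $\vec{P} \neq \vec{I}$. As in the proof of Lemma \ref{lemma:labeling}, we have $\norm{\vec{A} - \vec{X}}^2 \leq 4r^2$ and $\norm{\vec{PA} - \vec{X}}^2 \geq 14r^2$. Applying \eqref{eq:cube} at $\vec{A}$ and at $\vec{PH}$ yields
\[
\norm{\vec{H} - \vec{X}}^2 \leq 4r^2 + 4r^2 < 14r^2 - 4r^2 \leq \norm{\vec{PH} - \vec{X}}^2 .
\]
Hence $G(\vec{H}) = F_n(H) \leq G(\vec{X}_*)$. Every hard matrix has squared norm $m$, so Eq.~\eqref{eq:variance} turns this inequality into $\inner{\vec{H}, \vec{M}} \geq \inner{\vec{X}_*, \vec{M}}$.

\paragraph*{\textbf{2}}
The set $\set{Z}$ is finite. By the strong law of large numbers, almost surely $k_{\vec{M}}(z) > 0.5$ holds for all $z$ once $n$ is large enough. Each column of $\vec{M}$ then has its strictly largest entry in the row selected by $\vec{X}_*$. Thus $\vec{X}_*$ is the only hard matrix that maximizes $\inner{\,\cdot\,, \vec{M}}$, and we conclude that $\vec{H} = \vec{X}_*$. \qed

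\begin{thebibliography}{99}
\small

\bibitem{Afsari2011}
B.~Afsari.
Riemannian $L^p$ center of mass: existence, uniqueness, and convexity.
\emph{Proceedings of the American Mathematical Society}, 139:655--673, 2011.

\bibitem{Condorcet1785}
Marquis de Condorcet.
\emph{Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix}.
Imprimerie Royale, Paris, 1785.

\bibitem{Dimitriadou2002}
E.~Dimitriadou, A.~Weingessel, and K.~Hornik.
A combination scheme for fuzzy clustering.
\emph{International Journal of Pattern Recognition and Artificial Intelligence}, 16:901--912, 2002.

\bibitem{Frechet1948}
M.~Fr\'echet.
Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e.
\emph{Annales de l'Institut Henri Poincar\'e}, 10:215--310, 1948.

\bibitem{Jain2015}
B.~J.~Jain.
Asymptotic behavior of mean partitions in consensus clustering.
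arXiv:1512.06061, 2015.

\bibitem{Jain2016a}
B.~J.~Jain.
Homogeneity of cluster ensembles.
arXiv:1602.02543, 2016.

\bibitem{Jain2016b}
B.~J.~Jain.
The Mean Partition Theorem of consensus clustering.
arXiv:1604.06626, 2016.

\bibitem{Jain2016c}
B.~J.~Jain.
Condorcet's Jury Theorem for consensus clustering and its implications for diversity.
arXiv:1604.07711, 2016.
A conference version appeared in \emph{KI 2018: Advances in Artificial Intelligence}, pp.~155--168. We refer to the arXiv version throughout.

\bibitem{Mixon2026}
D.~G.~Mixon, T.~Needham, and N.~Willey.
Certifiably correct Fr\'echet means in orbit spaces.
arXiv:2610.24191, 2026.

\bibitem{Topchy2004}
A.~P.~Topchy, M.~H.~C.~Law, A.~K.~Jain, and A.~L.~Fred.
Analysis of consensus partition in cluster ensemble.
\emph{IEEE International Conference on Data Mining}, 2004.

\bibitem{Zhou2018}
Z.~Zhou and A.~A.~Amini.
Optimal bipartite network clustering.
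arXiv:1803.06031, 2018.

\end{thebibliography}

\end{document}
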